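# Learning a Curve from Intersection Counts: Polynomial Time in the Plane, NP-Hardness in Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni, Mitter, Tsitsiklis, and Zeitouni showed that a plane curve of length at most $L$ and turn at most $K$ can be learned from its numbers of intersections with uniformly random lines. They asked whether this can be done in polynomial time. We show that it can, with a hypothesis obeying the same two bounds, and we prove two lower bounds that limit further improvement. Assume NP $\ne$ RP. In every fixed dimension $d\ge3$, no learner using random hyperplanes runs in time polynomial in $K$, $L$, and $1/\epsilon$ and returns a polygon of turn at most $(1+\gamma)K$, where $\gamma>0$ is an absolute constant. In the plane, no polynomial-time learner finds a nearly best-fitting polygon when the labels may come from several curves.**

***Index Terms*—Computational complexity, curves, PAC model, proper learning, stochastic geometry.**

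## I. Introduction

The number of times a random line meets a curve says a good deal about the curve. Its mean gives the length, and Kulkarni, Mitter, Tsitsiklis, and Zeitouni [12] proved that finitely many such counts suffice to learn a curve of bounded length and turn in the probably approximately correct (PAC) sense. Their learner searches an $\epsilon$ cover, which takes time exponential in the length bound $L$, the turn bound $K$, and $1/\epsilon$. They left the existence of a polynomial-time learner open. They also proposed extensions to higher dimensions and to Haussler's framework [9], in which the labels need not come from a member of the class.

We answer the open question and show that the answer fails in both extensions. In the plane, with exact counts and uniform lines, the class is learnable in polynomial time, and the hypothesis is a single curve of the class. In three or more dimensions the corresponding problem is NP-hard, even if the turn bound is relaxed by a small constant factor. In Haussler's framework the planar problem is NP-hard, even if the hypothesis may be any polygon. The parameters $K$ and $L$ are part of the input throughout.

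Richardson [16] studied the determination of a plane curve from its counts on all lines. Intersection counts are also closely related to the Euler characteristic transform. For that transform, recovery from finitely many directions is known for polyhedral shapes under nondegeneracy assumptions [4] and for plane graphs without vertices of degree two [7]. A recent version for sampled data requires separation hypotheses [2]. A curve of bounded turn satisfies no such hypotheses, since it may oscillate, cross itself, or retrace itself at every scale. We know of no earlier polynomial-time learner or hardness result for this class.

The main difficulty is that the counts do not reveal the order in which the curve is traversed, while the turn depends on that order. Minimizing turning cost is NP-hard for Euler tours with arbitrary costs [6], for graph threadings [5], and for tours of points in the plane [1]. Our problem is easy in the plane because the turning that the counts cannot see comes in opposite pairs. This allows a form of the spanning-tree patching of Gilmore and Gomory [8]; spanning trees also solve a 4-regular case in [6]. In space, several strands can instead be exchanged cyclically at a discount, and this encodes three-dimensional matching. Using a learner to solve a hard search problem follows Pitt and Valiant [15].

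## II. Efficient Learning from Intersection Counts

Let $X=[-\frac12,\frac12]^d$. Curves are parameterized and need not be simple or closed. A *polygon* is a piecewise linear curve with finitely many edges. Its *turn* is the sum of the angles between consecutive edge vectors. The turn $\kappa(c)$ of a general curve is the supremum over inscribed polygons, and passing to an inscribed polygon never increases turn [17]. We write $\mathrm L(c)$ for length and $C_{K,L}$ for the curves in $X$ with $\kappa(c)\le K$ and $\mathrm L(c)\le L$.

Let $P$ be the motion-invariant measure on hyperplanes, restricted to those meeting $X$ and normalized to a probability. A sample is a hyperplane drawn from $P$ together with the number $n_c$ of its intersections with the target $c$, counted with multiplicity. As in [12], the error of a hypothesis $h$ is
$$d_P(c,h)=E|n_c-n_h|.$$
The Hausdorff distance is denoted by $d_H$.

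**Definition 1:** *Efficient Learner:* An efficient learner is a randomized algorithm that, given rational $K,L,\epsilon,\delta$ and independent samples of any $c\in C_{K,L}$, returns a polygon $h$ in $X$ with $d_P(c,h)\le\epsilon$ with probability at least $1-\delta$. Its running time is polynomial in $K,L,1/\epsilon,1/\delta$ and the length of their encodings. It is *proper* if, on the same event, $h\in C_{K,L}$.

Time is counted in bit operations. The learner may read the coordinates of a sample to any precision. It may describe $h$ in any form from which the vertices can be approximated in polynomial time. Constants in $O(\cdot)$ depend at most on $d$.

## III. Some Facts from Stochastic Geometry

Until Section V we take $d=2$. Put $e_\theta=(\cos\theta,\sin\theta)$ and $\nu_\theta=(-\sin\theta,\cos\theta)$. The *$\theta$-height* of $x$ is $\langle x,\nu_\theta\rangle$, and the line $(r,\theta)$ is the set of points of $\theta$-height $r$. For functions of a line let
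$$\|f\|=\tfrac14\int_0^\pi\!\!\int_{\mathbb R}|f(r,\theta)|\,dr\,d\theta .$$
Then $d_P(c,h)=\|n_c-n_h\|$, and we use this formula also for curves that leave $X$. Crofton's formula reads $\|n_c\|=\mathrm L(c)/2$.

Let $c$ be a polygon with no edge parallel to $e_\theta$. A vertex is *critical* for $\theta$ if it is an endpoint or a local extremum of the $\theta$-height along $c$. Let $k(\theta)$ be the number of critical vertices. An interior vertex is critical for a set of $\theta\in[0,\pi)$ whose measure is its turning angle, so
$$\int_0^\pi k(\theta)\,d\theta=\kappa(c)+2\pi. \tag{1}$$
The height has $k(\theta)-1$ monotone branches. Hence
$$2\,\mathrm L(c)\le(\kappa(c)+\pi)\operatorname{diam}c. \tag{2}$$
Define the signed measure
$$D_\theta=\sum_{\text{edges }x\to y}\operatorname{sgn}\langle y-x,\nu_\theta\rangle\,(\delta_y-\delta_x).$$
It is carried by the critical vertices and has total variation at most $2k(\theta)$. For a line containing no critical vertex,
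$$n_c(r,\theta)=D_\theta\{x:\langle x,\nu_\theta\rangle>r\}. \tag{3}$$

The following estimate is a variant of the argument used for lengths by Cohen-Steiner and Edelsbrunner [3].

**Lemma 1:** If polygons $c,c'$ have parameterizations with $\sup_t|c(t)-c'(t)|\le\tau$, then $d_P(c,c')\le\frac\tau2(\kappa(c)+\kappa(c')+2\pi)$.

*Proof:* Fix $\theta$. If a monotone branch of the height of $c$ passes from below $r-\tau$ to above $r+\tau$, or conversely, then $c'$ attains height $r$ inside the same parameter interval. Therefore $\int(n_c-n_{c'})_+\,dr\le2\tau(k(\theta)-1)$. Integrate using (1), and add the symmetric bound. □

## IV. Learning a Plane Curve in Polynomial Time

The learner first recovers a rounded copy of $D_\theta$ for many directions. It then finds one curve that nearly reproduces these measures and has essentially no more turn than is allowed.

### A. Locating the Critical Vertices

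**Lemma 2:** Let $1/\rho$ be an integer and let $c$ be a polygon in $X$ with $\mathrm L(c)+\kappa(c)\le1/\rho$. Let $\theta$ be uniformly random, and let $\mathcal G$ be an independent, uniformly random translate of $\rho\mathbb Z^2$. Obtain $\bar D_\theta$ from $D_\theta$ by moving every atom to the nearest point of $\mathcal G$. Given $\theta$, $\mathcal G$, and samples of $c$, one can compute $\bar D_\theta$ with probability $1-O(\rho)$ in time polynomial in $1/\rho$, regardless of the number of vertices of $c$.

*Proof:* Set
$$\sigma=\rho^{14},\quad w=\rho^{25},\quad\beta=\sigma^2=\rho^{28},\quad\eta=\rho^{34},\quad\xi=\rho^{36}.$$
Traverse $c$ at unit speed, pausing at each vertex to rotate the heading at unit speed through the turning angle. This gives a position $x(t)$ and a continuous heading $\psi(t)$ on a time interval of length at most $1/\rho$.

Call a line *tangent at $v$* if $v$ is an endpoint of $c$ on the line, or if $v=x(t)$ and the line is $x(t)+\mathbb Re_{\psi(t)}$. The line of direction $\phi$ through a vertex critical for $\phi$ is tangent there. A nontangent line meets $c$ only where the height is strictly monotone, so $n_c$ is constant near such a line.

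*Step 1: Simulating queries.* Choose $r_0$ uniformly in $[0,w)$. The *probes* are the lines $(r,\theta)$ and $(r,\theta+\beta)$ with $r\in r_0+\eta\mathbb Z$ and $|r|\le2$. Draw $\rho^{-73}$ samples. Give each probe the label of any sample within distance $\xi$ of it in line coordinates, or the label zero if there is none.

In these coordinates the tangent lines lie on a bounded number of curves of total length $O(1/\rho)$. Their $\xi$ neighborhood has area $O(\xi/\rho)$, so the expected number of probes in it is $O(\xi/(\rho\eta))=O(\rho)$. Around every other probe, $n_c$ is constant on the disk of radius $\xi$. If the constant is zero, the label is correct. Otherwise the disk has probability at least $\xi^2/2$, and it contains a sample except with probability $e^{-1/(2\rho)}$. Thus all probes are labeled correctly with probability $1-O(\rho)$.

*Step 2: Anchors.* Divide $\mathbb R/\pi\mathbb Z$ into $1/\sigma$ equal arcs, and let $I$ be the arc containing $\theta$. Divide the time interval into at most $1/(\rho\sigma)$ pieces of length at most $\sigma$. The *anchors* are the endpoints of $c$ and the initial positions of the pieces on which $\psi$ meets $I$ modulo $\pi$. They are used only in the analysis. Each piece meets at most two arcs, so the expected number of anchors is $O(1/\rho)$.

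With probability $1-O(\rho)$, all of the following hold.

(a) We have $[\theta,\theta+\beta]\subset I$. The number of anchors, $k(\theta)$, $k(\theta+\beta)$, and the average of $k$ over $[\theta,\theta+\beta]$ are at most $\rho^{-2}$.

(b) Anchors more than $\rho^6$ apart have $\theta$-heights more than $w$ apart.

(c) No anchor has $\theta$-height within $3\beta$ of $r_0+w\mathbb Z$.

(d) No vertex critical for $\theta$ is within $C\rho^4$ of the boundary of its rounding cell, where $C$ is a sufficiently large constant.

Indeed, (a) follows from (1) and Markov's inequality. Given $I$, a pair of anchors violates (b) with probability $O(w/(\rho^6\sigma))=O(\rho^5)$. A given anchor violates (c), and a given vertex violates (d), with probability $O(\rho^3)$.

Suppose a line of direction $\phi\in[\theta,\theta+\beta]$ is tangent at $v$. Then some anchor $a$ satisfies
$$|v-a|\le\sigma,\qquad|\langle v,\nu_\phi\rangle-\langle a,\nu_\theta\rangle|\le2\beta. \tag{4}$$
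For an endpoint take $a=v$. Otherwise the heading on the relevant piece stays within $\sigma$ of $\phi$ modulo $\pi$, so the $\phi$-height varies there by at most $\sigma^2=\beta$. Changing $\phi$ to $\theta$ contributes at most another $\beta$.

*Step 3: One strip at a time.* Fix $r\in r_0+w\mathbb Z$ with $[r,r+w]$ meeting $[-1,1]$. Let $\Sigma_\phi$ be the strip of points with $\phi$-height in $(r,r+w)$. By (c) and (4), its boundary lines are nontangent for all $\phi\in[\theta,\theta+\beta]$. Hence the integer
$$z=n_c(r,\phi)-n_c(r+w,\phi)=D_\phi(\Sigma_\phi)$$
does not depend on $\phi$, and the probes reveal it. By (b), (c), and (4), all vertices of $\Sigma_\phi$ critical for $\phi$, for all these $\phi$, lie within $2\rho^6$ of one anchor $a\in\Sigma_\theta$, if there are any. By (d), those for $\phi=\theta$ round to a single grid point, to which they contribute mass $z$.

If $z=0$ there is nothing to find. Otherwise consider $M(\phi)=\int_r^{r+w}n_c(s,\phi)\,ds$. Writing it as a sum over edges shows that it is Lipschitz. By (3), for all but finitely many $\phi$,
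$$M'(\phi)=-\int_{\Sigma_\phi}\langle v,e_\phi\rangle\,dD_\phi(v)=-z\langle a,e_\theta\rangle+O(\rho^6k(\phi)).$$
Using (a) and $|z|\ge1$, we get
$$\frac{M(\theta)-M(\theta+\beta)}{\beta z}=\langle a,e_\theta\rangle+O(\rho^4).$$
Riemann sums over the probes give both values of $M$ with error at most $2\eta\rho^{-2}=2\beta\rho^4$. We also know $\langle a,\nu_\theta\rangle$ to within $w$. This locates the critical vertices of $\Sigma_\theta$ to within $O(\rho^4)$, and by (d) it identifies their grid point. □

### B. Routes

Fix an integer $q\ge3$ and an angle $\theta_0$. Put $\alpha=\pi/q$, $\theta_i=\theta_0+i\alpha$, and $u_j=e_{\theta_j+\alpha/2}$, with indices in $\mathbb Z_{2q}$.

**Definition 2:** *Route:* A *state* is a pair $(x,j)$ of a point and a *heading* $j\in\mathbb Z_{2q}$. A *route* is a sequence of states joined by *runs* $(x,j)\to(y,j)$ and *pivots* $(x,j)\to(x,j\pm1)$. It is *closed* if its first and last states agree. The *slip* of a run is the distance from $y-x$ to the ray $\mathbb R_+u_j$. A pivot between headings $i-1$ and $i$ has *level* $i$ modulo $q$.

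For a route $R$, let $\mathrm L(R)$ and $\operatorname{slip}(R)$ be the total length and slip of its runs, and let $p(R)$ be its number of pivots. To *reverse* a route or a move, traverse it backward and add $q$ to every heading.

Let $s_i(j)=\operatorname{sgn}\langle u_j,\nu_{\theta_i}\rangle$. This is $+1$ exactly when $j-i\in\{0,\dots,q-1\}$. The *signature* $D(R)$ consists of the measures
$$D_i(R)=\sum_{\text{runs }(x,j)\to(y,j)}s_i(j)(\delta_y-\delta_x).$$
Length, slip, number of pivots, and signature are unchanged by reversal and by subdivision of runs. We extend them additively to families of routes.

The signature carries two kinds of information. First, let $E_j(R)$ be the runs of heading $j$ together with the reverses of the runs of heading $j+q$. Let $\partial$ denote the sum of $\delta_y-\delta_x$ over a set of runs. Then
$$\partial E_j(R)=\tfrac12\big(D_j(R)-D_{j+1}(R)\big). \tag{5}$$
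Second, if $R$ goes from $(a,j_a)$ to $(b,j_b)$, summation by parts gives
$$D_i(R)=s_i(j_b)\delta_b-s_i(j_a)\delta_a+2Z_i. \tag{6}$$
Here $Z_i(x)$ is the net number of pivots of level $i$ at $x$. The pivot $i\to i-1$ and its reverse count $+1$, while $i-1\to i$ and its reverse count $-1$.

Define the *signed count* of $R$ by
$$\tilde n_R(r,\phi)=D_i(R)\{x:\langle x,\nu_\phi\rangle>r\}\qquad\text{for }|\phi-\theta_i|<\alpha/2 .$$
It depends linearly on the signature, and $\|\tilde n_R\|\le\mathrm L(R)/2$. If $R'$ is obtained by moving the points of $R$ by at most $\tau$ and keeping its sequence of pivots, then (6) gives
$$\|\tilde n_R-\tilde n_{R'}\|=O\big(\tau(\alpha\,p(R)+1)\big). \tag{7}$$

To *straighten* $R$, keep its initial point and replace the displacement of each run by the nearest vector of $\mathbb R_+u_j$. No point moves by more than $\operatorname{slip}(R)$. The result is a polygon whose heading angle has total variation at most $\alpha\,p(R)$ and whose signed count is its true intersection count.

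We next show that routes with small slip and nearly equal signatures lie close together, heading by heading. Suppose three families satisfy $D(\mathcal A)=D(\mathcal B)+D(\mathcal F)$. For each heading $j$ modulo $q$, form the graph of their states and runs with that heading. Its connected components are *blocks*. The *weight* $\omega_B$ of a block $B$ is the total slip of its runs from $\mathcal A$ and $\mathcal B$, plus the total length of its runs from $\mathcal F$.

**Lemma 3:** Let $\mathcal C$ be either $\mathcal A$ or $\mathcal B$. If $\mathcal C$ has no state in $B$, then $\operatorname{diam}B\le2\omega_B$. Otherwise every point of $B$ is within $2\omega_B$ of a state or run of $\mathcal C$ in $B$, and these states and runs can be chained together with gaps of at most $2\omega_B$.

*Proof:* Orient all runs of $B$ to have heading $j$. The displacement of a run perpendicular to $u_j$ is at most its slip, so $B$ lies in a strip of width $\omega_B$ parallel to $u_j$. Its projection on the $u_j$ axis is an interval.

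Consider a line perpendicular to this axis that meets $B$ but no vertex of $B$. By (5), its signed numbers of crossings with $\mathcal A$ and with $\mathcal B\cup\mathcal F$, within $B$, are equal. If neither $\mathcal C$ nor $\mathcal F$ crosses it, then the remaining family crosses it with net number zero, and so crosses it by a backward run. The slip of a backward run equals its length. Hence the projection of $\mathcal C$ covers the interval except for a set of measure at most $\omega_B$. Together with the bound on the width, this gives all three assertions. □

### C. Assembling a Single Route

**Lemma 4:** Let $R$ be an unknown route whose states have their points in a known finite set $\mathcal G$, with $\operatorname{slip}(R)\le S$. Given $D(R)$, $S$, and an integer $p_0$, an algorithm polynomial in $|\mathcal G|$, $q$, and $p(R)$ either rejects or returns a route $R^*$ in the convex hull of $\mathcal G$ and a family $\mathcal F$ with
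$$D(R^*)+D(\mathcal F)=D(R),\qquad \mathrm L(\mathcal F)\le6S,$$
$$p(R^*)\le p_0,\qquad\operatorname{slip}(R^*)=O\big((1+p_0/q)S\big).$$
It does not reject if $p(R)\le p_0$.

*Proof:* *Step 1: Runs.* For $0\le j<q$, match the negative unit masses of the measure (5) to its positive unit masses by runs of heading $j$, minimizing total slip. This is an assignment problem. Slip is subadditive, so decomposing $E_j(R)$ into paths and cycles and shortcutting the paths shows that the optima sum to at most $S$. We will use only the bound $2S$.

*Step 2: Pivots.* Try every pair of end states $(a,j_a),(b,j_b)$ with $a,b\in\mathcal G$. Solve (6) for $Z_i$, discarding the pair if the solution is not integral. For $0\le i<q$, take $|Z_i(x)|$ pivots of level $i$ and the appropriate sign at $x$.

Form a directed multigraph from these pivots, the runs of Step 1, a dummy move from $(b,j_b)$ to $(a,j_a)$, and a separate reversed copy of every move. Apart from the dummy moves, the net inflow at $(x,j)$ is
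$$\tfrac12(D_j-D_{j+1})(x)+Z_{j+1}(x)-Z_j(x).$$
By (6), this has contributions $+1$ at $(b,j_b)$ and $(a,j_a+q)$, contributions $-1$ at $(a,j_a)$ and $(b,j_b+q)$, and no others. With the dummy moves the graph is therefore balanced.

As in Kotzig's treatment of Euler tours [11], pair the entering and leaving moves at each state with $0\le j<q$, and use the reversed pairing at heading $j+q$. This splits the moves into closed walks, which reversal permutes. No walk is its own reverse, because a reflection of a cycle fixes a move or a state, and reversal fixes neither. Keep one walk from each pair, including the one that contains the original dummy move, and delete that move. We obtain a route $\Gamma_0$ from $(a,j_a)$ to $(b,j_b)$ and some closed routes. By (6), their total signature is $D(R)$.

*Step 3: Discarding minor routes.* Call a closed route other than $\Gamma_0$ *minor* if it has fewer than $q/2$ pivots. Call all other routes *major*. Let $\mathcal F$ consist of the minor routes.

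The headings of a minor route stay within $\pi/4$ of one unit vector $u$. In particular, it uses each level an even number of times. A run of it with displacement $v$ and slip $s$ has $\langle v,u\rangle\ge(|v|-s)/\sqrt2-s$. Since the displacements sum to zero, the length of the route is at most $1+\sqrt2$ times its slip. Thus $\mathrm L(\mathcal F)\le6S$.

*Step 4: Patching.* A *link* between two major routes is a pair of states $(x,j)$ and $(x',j')$, one on each route and possibly interior to runs, with $|x-x'|\le64S$. Its *cost* is the distance from $j$ to $j'$ on the cycle $\mathbb Z_q$. Find a minimum-cost spanning tree of links, discarding the pair of end states if none exists.

Starting from $\Gamma_0$, attach the closed routes along this tree. To attach one, pivot at $x$ to the new heading, run to $x'$, traverse the closed route, run back to $x$, and undo the pivots. The closed route is reversed first if necessary. This preserves the total signature, adds at most $128S$ to the slip, and adds a number of pivots equal to twice the cost of the link.

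Return the resulting route if it has at most $p_0$ pivots. In that case at most $2p_0/q$ routes were attached, so all the stated bounds hold. Reject if no pair of end states succeeds.

*Step 5: The true end states succeed.* For the true end states, $Z_i$ is the net pivot count of $R$. Up to reversal, the pivots of $R$ therefore consist of those of the major routes, those of the minor routes, and opposite pairs with a common point and level. Call the last two kinds *spare*, and let $p'$ be their number. It suffices to connect the major routes by links of total cost at most $p'/2$, for then $p(R^*)\le p(R)$.

Apply Lemma 3 to $R$, the major routes, and $\mathcal F$. The blocks have total weight at most $9S$. Call a block *held* if a major route visits it, and *free* otherwise. Every held block is visited by $R$. Indeed, the end states and pivots of the major routes occur in $R$ up to reversal, and their runs end in the support of (5).

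Declare two points of $\mathcal G$ equivalent if they are vertices of one free block or of one minor route, and take the transitive closure. Each class $Q$ has diameter at most $18S+6S=24S$.

View $\mathbb Z_q$ as a cycle with headings as vertices and levels as edges. *Mark* a level for $Q$ if $R$ has a spare pivot of that level at a point of $Q$. There are then at least two such pivots, either an opposite pair or two from one minor route. So there are at most $p'/2$ marks over all classes. Call $j$ a *terminal* for $Q$ if a held block of heading $j$ has a vertex in $Q$.

We now choose links. By Lemma 3, the major routes visiting any one held block are connected by links of cost zero, and we take these. If held blocks of headings $j$ and $j'$ have vertices in one class $Q$, there is a link with these headings between major routes visiting them, since $18S+24S+18S<64S$. Take such a link whenever $j=j'$. Also take one for each path of levels marked for $Q$ that joins two terminals and has no terminal in its interior. For fixed $Q$ these paths are edge-disjoint, so the total cost is at most $p'/2$. These links connect the routes belonging to any two terminals of $Q$ that are joined by marked levels.

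Finally, follow $R$ from one held block to the next. If it uses a pivot of a major route, that route visits both blocks. Otherwise it uses only spare pivots and free blocks. It then stays in one class $Q$ and moves along marked levels from one terminal to another. In either case, the major routes visiting the two blocks are connected. Since $R$ visits every held block, all major routes are connected. □

### D. The Learning Result

**Theorem 1:** In the plane, $C_{K,L}$ has a proper efficient learner. If the target has diameter at least $\epsilon$, then with the same probability the hypothesis also satisfies $d_H(c,h)\le\epsilon$.

*Proof:* We may assume that $c$ is a polygon. Indeed, an inscribed polygon $c'$ lies in $C_{K,L}$ and has $n_{c'}\le n_c$ almost everywhere, so $d_P(c,c')=(\mathrm L(c)-\mathrm L(c'))/2$. This and $d_H(c,c')$ can be made arbitrarily small. A sample of size $m$ distinguishes the two curves with probability at most $m\,d_P(c,c')$, and our $m$ will not depend on the number of vertices.

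Let $N$ be an integer that is a large constant multiple of $\max(1,K,L,1/\epsilon,1/\delta)$. Put
$$q=N^5,\qquad\rho=N^{-16},\qquad S=6N^{-4},$$
and choose an integer $p_0$ with $K+N^{-3}\le\alpha p_0\le K+2N^{-3}$. Perform $N^5$ independent trials. In each, choose $\theta_0$ and the grid at random, compute $\bar D_{\theta_i}$ for $0\le i<q$ by Lemma 2, and apply Lemma 4 to these measures, using the grid points within $\rho$ of $X$. All calls of Lemma 2 succeed with probability $1-O(N^{-6})$.

For a given trial, follow $c$ and record a pivot whenever its heading $\psi$ crosses an angle $\theta_j$. Replace each intervening arc, including the first and last, by a single run. This gives a route $R_0$ with $D_i(R_0)=D_{\theta_i}$. Rounding its points to the grid gives a route $R$ with $D_i(R)=\bar D_{\theta_i}$.

By (1), $E[\alpha\,p(R)]=\kappa(c)$. Markov's inequality shows that a trial has $p(R)\le p_0$ with probability at least $N^{-4}$. It also shows that all trials have $p(R)\le N^{12}$ with probability at least $1-1/N$. In that event every trial satisfies
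$$\operatorname{slip}(R)\le L\alpha+2\rho(p(R)+1)\le S,\qquad d_H(c,R)\le L\alpha+\rho .$$
An edge of $c$ contributes differently to $n_c$ and $\tilde n_{R_0}$ only for lines whose direction lies between its own and the corresponding $u_j$. Thus $\|n_c-\tilde n_{R_0}\|=O(L\alpha^2)$, and (7) gives $\|n_c-\tilde n_R\|=O(N^{-9})$.

So with probability $1-O(1/N)$ some trial returns a route $R^*$, and every returned route has slip $O(N^{-3})$. Straighten one of them to a polygon $h_0$. By Lemma 4 and (7),
$$d_P(c,h_0)\le\|n_c-\tilde n_R\|+\|\tilde n_{\mathcal F}\|+\|\tilde n_{R^*}-n_{h_0}\|=O(N^{-2}).$$
In particular, $\mathrm L(h_0)\le L+O(N^{-2})$.

Three corrections put $h_0$ into the class. First, cut off any length beyond $L$. Next, keep the edge lengths and multiply every change of heading by $K/(K+2N^{-3})$. The turn is now at most $K$, and no heading has changed by more than $2N^{-3}$. Last, shrink about the origin by a factor $1-O(N^{-2})$ to fit into $X$. The result $h$ lies in $C_{K,L}$, and no point has moved by more than $O(N^{-2})$. Lemma 1 gives $d_P(c,h)=O(1/N)$.

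For the Hausdorff bound, apply Lemma 3 to $R$, $R^*$, and $\mathcal F$. The total weight is $\Omega=O(N^{-3})$. Call a block *shared* if both routes visit it. A portion of either route that avoids shared blocks has diameter at most $2\Omega$. If $\operatorname{diam}c\ge\epsilon$, a shared block therefore exists. Every point of either route is then within $2\Omega$ of a shared block, and within $4\Omega$ of the other route. Hence $d_H(c,h)=O(N^{-2})$.

No step needs exact real arithmetic. The search for a sample near a probe may miss those beyond distance $\xi/2$, and the rounding in Lemma 2 has the margin (d). The assignments have slack $S$, and the links have slack $4S$. The pivot test compares integers. Finally, the initial point, initial heading, edge lengths, and $\alpha$ can be rounded to rationals, $\alpha$ downward, before the three corrections. Inverse polynomial accuracy suffices in each case. □

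By (2), curves of $C_{K,L}$ with length at least $\ell$ have diameter at least $2\ell/(K+\pi)$. So the Hausdorff learning result of [12] for such curves also holds in polynomial time, with $1/\ell$ as a further parameter. The next consequence will be used in the lower bound.

**Corollary 1:** There is an absolute constant $A$ with the following property. If $0<\lambda\le1/10$, and plane polygons $c,c'\in C_{1/\lambda,1/\lambda}$ satisfy $\operatorname{diam}c\ge\lambda$ and $d_P(c,c')\le\lambda^A$, then $d_H(c,c')\le\lambda$.

*Proof:* Crofton's formula gives $\mathrm L(c')\ge\lambda/2$, so $\operatorname{diam}c'\ge\lambda^2/2$ by (2). Run the learner on both curves with $\epsilon=\lambda^2/2$ and $\delta=1/4$, using the same lines and random choices. For large $A$ it uses at most $\lambda^{-A}/4$ samples, so all labels agree with probability at least $3/4$. With positive probability, one hypothesis is then within Hausdorff distance $\epsilon$ of both curves. □

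## V. Lower Bounds

### A. Learning a Curve in Space

Fix $d\ge3$. We first show that an accurate hypothesis must follow the target closely.

**Lemma 5:** Let $\tau$ be sufficiently small, and let $c,h$ be polygons in $X$ with lengths and turns at most $1/\tau$. If $\operatorname{diam}c\ge\tau$ and $d_P(c,h)\le\tau^{4A+1}$, then $d_H(c,h)\le\tau$.

*Proof:* Let $\Pi$ be the orthogonal projection onto a uniformly random two-dimensional subspace, scaled by $1/\sqrt d$ so that $\Pi X$ fits in the unit square. The preimage of a line is a hyperplane. Rotation invariance gives
$$E\,d_P(\Pi c,\Pi h)=O(d_P(c,h)),\qquad\Pr(|\Pi v|\le t)=O(t^2/|v|^2).$$
Projection also preserves turn in expectation, because the angle between two vectors is $\pi$ times the probability that a random hyperplane through the origin separates them. With $\lambda=\tau^4$, the hypotheses of Corollary 1 thus hold with probability $1-O(\tau)$, and then $d_H(\Pi c,\Pi h)\le\lambda$.

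Suppose a point $x$ of one curve is farther than $\tau$ from the other. The other curve has a $\lambda$-net of $O(1/(\tau\lambda))$ points. Each of them projects within $2\lambda$ of $\Pi x$ with probability $O(\lambda^2/\tau^2)$. So $d_H(\Pi c,\Pi h)\le\lambda$ has probability only $O(\lambda/\tau^3)=O(\tau)$, a contradiction. □

An instance of three-dimensional matching has three disjoint sets of $m$ elements and a list of $M$ triples, each containing one element of each set. We may assume that every element occurs in a triple. Let $\mu$ be the largest number of pairwise disjoint triples.

**Theorem 2:** *Petrank [14]:* There are constants $b$ and $\eta_0>0$ such that, among instances in which each element occurs in at most $b$ triples, it is NP-hard to distinguish $\mu=m$ from $\mu\le(1-\eta_0)m$.

From such an instance we build a straight-line graph $G$ in $\mathbb R^3\subset\mathbb R^d$. Let
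$$w_0=(100,1,0),\quad w_1=(100,0,1),\quad w_2=(100,-1,0),\quad w_3=(100,0,-1).$$
Cyclically consecutive vectors make a common angle $a<1/8$, and any two of the four lines they span make an angle of at least $a$. Put $\Lambda=(13M)^3+1$.

For the $t$th triple, place a *junction* at $z_t=(0,t,2t)$. Through it pass four *stubs*, the $i$th going from its *tail* $z_t-\Lambda w_i$ to its *head* $z_t+\Lambda w_i$. Each stub consists of two edges. Stubs at different junctions are disjoint, because $(0,1,2)$ is not a multiple of any $w_i-w_j$. Stubs 1, 2, 3 are *owned* by the three elements of the triple. Stub 0 is owned by one additional owner, the *root*.

Join the stubs of each owner cyclically into a loop, going from each head to the next tail through a new vertex. Choose the new vertices one at a time from $(0,100\Lambda,0)+\{1,\dots,\Lambda\}^3$, avoiding the affine hull of every three earlier vertices. This is possible because there are $13M$ vertices in all, and each hull contains at most $\Lambda^2$ candidates. It ensures that edges meet only at common endpoints.

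Vertices other than junctions have degree two, and we call them *ordinary*. After division by $\Lambda$, each arc from junction to junction has its vertices within distance 2 of
$$0,\quad(100,0,0),\quad(0,100,0),\quad(-100,0,0),\quad0.$$
Hence the turning angle $\phi_v$ at every ordinary vertex $v$ lies in $[\frac12,\pi-\frac12]$. Let $\Theta=\sum_v\phi_v\le12\pi M$. Finally, scale by $1/(300\Lambda)$. Then $G\subset X$, its diameter is at least $1/2$, and its length is at most $16M$.

**Lemma 6:** If $\mu=m$, then $G$ has an Euler tour of turn at most $\Theta+4am$. In every case, a walk in $G$ that visits all vertices has turn at least
$$\Theta+4am+\tfrac a2(m-\mu)-2\pi .$$

*Proof:* Given a perfect matching, join incoming stub $i$ to outgoing stub $i+1$ modulo 4 at each of its junctions, and go straight at the others. Each such change costs $4a$ and merges three untouched loops into the root's loop. This proves the first assertion.

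Now let $W$ be a walk visiting all vertices. Call an ordinary vertex *regular* if $W$ visits it exactly once and passes through it. An irregular one that is not an end of $W$ contributes at least $\min(2\phi_v,\pi)\ge\phi_v+\frac12$ to the turn. Add a credit of $\pi$ at each end of $W$, so that this holds for the ends as well.

We form *groups* of owners. Suppose a junction is not an end of $W$ and has eight regular neighbors. Then $W$ uses each of its eight edges once, and the four passages through it form a 2-regular multigraph on its stubs. Each cycle with $k\ge2$ stubs defines a group of $k$ owners and contributes at least $ka$ to the turn.

At any other junction, put all four owners in one group. Charge its cost $4a<\frac12$ to an irregular neighbor or to the credit at an end. No ordinary vertex is adjacent to two junctions, so
$$\kappa(W)+2\pi\ge\Theta+a\sum_g|g|. \tag{8}$$

The walk uses edges of all $3m+1$ owners and changes owner only within a group. The groups therefore form a connected hypergraph. Suppose $x$ groups have size four and together contain $y$ elements. Each of them consists of the root and a triple, so $y\le3x$. Listed in any order, the triples that bring three new elements are pairwise disjoint, so also $y\le2x+\mu$. Combining the two bounds gives $y\le(8x+\mu)/3$.

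To connect the other $3m-y$ elements, the smaller groups must satisfy $\sum(|g|-1)\ge3m-y$. Each of them has $|g|\ge\frac32(|g|-1)$. Hence
$$\sum_g|g|\ge4x+\tfrac32(3m-y)\ge\tfrac92m-\tfrac12\mu,$$
and (8) gives the result. □

**Theorem 3:** There is an absolute constant $\gamma>0$ such that, unless NP = RP, for no fixed $d\ge3$ does $C_{K,L}$ have an efficient learner whose hypotheses have turn at most $(1+\gamma)K$. In particular, it has no proper efficient learner.

*Proof:* Given a large instance from Theorem 2, construct $G$. Take $L=16M$ and a rational $K\in[\Theta+4am,\ \Theta+4am+1]$. Since $M\le bm$, we have $K\le Cm$ for an absolute constant $C\ge1$. Put $\gamma=a\eta_0/(4C)$.

Before scaling, $G$ had integer coordinates of polynomial size. So there is $\xi\le1/M$, with $1/\xi$ polynomial in $M$, that bounds from below all distances between disjoint vertices or edges and all angles between adjacent edges. Put $\tau=\xi^6$. Run the learner with $\epsilon=\tau^{4A+1}$ and $\delta=1/4$, labeling each random hyperplane by the number of edges of $G$ it meets. Stop the learner if it exceeds its time bound.

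Suppose $\mu=m$. The labels are then those of the Euler tour in Lemma 6, which lies in $C_{K,L}$. With probability at least $3/4$, the output $h$ has error at most $\epsilon$ and turn at most $(1+\gamma)K$. Its length is $O(M)$ by Crofton's formula, so Lemma 5 gives $d_H(h,G)\le\tau$.

Surround each vertex of $G$ by a ball of radius $\xi^4$. The polygon $h$ enters every ball, and outside the balls the $2\tau$ neighborhoods of distinct edges are disjoint. List the balls visited by $h$, omitting immediate repetitions. The list is a walk $W$ in $G$ that visits all vertices. It can be computed in polynomial time, and the same reasoning applies if we compute it from a rational polygon within $\tau$ of $h$.

Choosing one point of $h$ for each visit gives an inscribed polygon. It has $O(M/\xi)$ edges, and each makes an angle $O(\xi^3)$ with the corresponding edge of $W$. Thus
$$\kappa(W)\le\kappa(h)+O(M\xi^2)\le K+\tfrac14a\eta_0m+1 .$$
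If instead $\mu\le(1-\eta_0)m$, Lemma 6 shows that every walk visiting all vertices has turn at least $K+\frac12a\eta_0m-8$.

We therefore distinguish the two cases by checking whether the list is such a walk and computing its turn to within 1. The test never accepts in the second case. It follows that NP = RP. □

The same proof applies when accuracy is measured by $d_H$. In that case one takes $\epsilon=\tau$ and requires the hypothesis to have length $O(L)$.

### B. Fitting a Plane Curve to Other Labels

We return to $d=2$ and drop the assumption that the labels come from one curve.

**Theorem 4:** Let uniform random lines be labeled by a function $g$ that is the sum of the counts of finitely many polygons in $X$, of total length at most $L$ and total turn at most $K$. Unless NP = RP, no algorithm polynomial in $K,L,1/\epsilon$ returns, for every such $g$ and with probability at least $3/4$, a polygon $h$ with
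$$\|n_h-g\|\le\inf_{c\in C_{K,L}}\|n_c-g\|+\epsilon .$$
No bound on the length or turn of $h$ is assumed.

*Proof:* It is NP-complete to decide whether a finite connected induced subgraph of the grid $\mathbb Z^2$ has a Hamiltonian path [10], [13]. Take one with a large number $m$ of vertices. Place one vertex at the origin and scale by $s=1/(4m)$, obtaining points $p_1,\dots,p_m$.

Let $o_i$ be a closed polygon of length 4 that starts at $p_i$ and runs back and forth along a segment of length $m^{-5}$. Put $g=\sum_in_{o_i}$, $K=20m^6$, $L=4m+1$, and $\epsilon=s/10$.

If a Hamiltonian path exists, inserting the $o_i$ into it gives a curve of $C_{K,L}$ with error $(m-1)s/2$. A successful run then has $\|n_h-g\|\le(m-1)s/2+s/10<1$, and so $\mathrm L(h)\le4m+2$.

Such an $h$ passes within $m^{-3}$ of every $p_i$. Otherwise $o_i$ would subtend an angle $O(m^{-2})$ at every point of $h$. The integral of $n_h$ over the lines meeting $o_i$ would then be $O(1/m)$, while that of $g$ is at least 2.

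Find points of $h$ within $2m^{-3}$ of the $p_i$, and let $h'$ be the inscribed polygon through them. Then $n_{h'}\le\min(n_h,m)$ almost everywhere, and $g$ vanishes outside a set of measure at most $m^{-4}$. Hence
$$\|n_h-g\|\ge\tfrac12\mathrm L(h')-m^{-3}.$$
The path through the $p_i$ in the same order therefore has length at most $(m-1)s+s/5+O(m^{-2})$, which is less than $(m-2+\sqrt2)s$. Every step of it must be a grid edge. We have found a Hamiltonian path, which can be checked. □

## VI. Discussion

The exhaustive search of [12] can be replaced by a polynomial-time algorithm with no loss in the length or turn bound. Theorems 3 and 4 show that, unless NP = RP, this depends both on the curve being planar and on the labels being consistent with a single curve. Lemma 6 displays the role of dimension. Joining four loops by a doubled tree of directions costs $6a$, while a cycle on the sphere of directions costs $4a$. Step 5 of Lemma 4 shows that no such saving is available in the plane.

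Several questions remain. The polynomial in Theorem 1 has very large degree, and the algorithm uses far more samples than the exhaustive learner, so the result is not a practical method. Theorem 3 lets $K$ grow and does not exclude a polynomial-time learner in space for each fixed $K$. Nor does it exclude one whose hypotheses have turn at most a large constant times $K$. It would be interesting to know whether such a learner exists, and for which constants.
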